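\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newcommand{\FF}{\mathcal F}
\newcommand{\Rm}{\mathcal R}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\OL}{O_\Lambda}
\newcommand{\ssum}{\sum\nolimits^{*}}

\begin{document}

\begin{center}
\textbf{\large Panel Quantile Regression without a Model for Attrition:\\
The Exact Growth Condition for Root-$NT$ Estimation}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
{\small
Harding and Lamarche (2018) obtain a Gaussian limit for a weighted panel quantile estimator under attrition. They require a correctly specified selection probability and $N^2(\log N)^3/T\to0$. We dispense with the selection model and let exit depend in any way on individual effects and on the history of the panel. Exit may also depend on the current response if, as in their paper, a streaming sample is available. For error densities with $s\ge1$ derivatives, we construct an estimator that is asymptotically Gaussian and correctly centered whenever $N=o(T^\kappa)$, where $\kappa=\min\{s,4s/(2s+1)\}$. For $s\ge3/2$ the exponent is optimal and no logarithm is lost: root-$NT$ estimation is possible if and only if $N=O(T^{4s/(2s+1)})$. If exit depends on the current response and there is no streaming sample, the exact condition is $N=O(T)$ for every $s>1$. A new estimator is needed, since the fixed effects and weighted penalized estimators can lose the root-$NT$ rate as soon as $N^2/T\to\infty$.
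}

\section{Introduction}

Long panels lose subjects, and the decision to leave usually reflects what the subject has experienced. Since Hausman and Wise (1979), the standard response has been to model that decision. Harding and Lamarche (2018) take this route for quantile regression with $N$ individual effects and $T$ periods. They weight a penalized criterion by inverse selection probabilities, which they estimate with the help of a ``streaming sample'' of readings taken shortly before exit. Their main result, Theorem 2, is a centered Gaussian limit at rate $\sqrt{NT}$. It assumes a known selection link and $N^2(\log N)^3/T\to0$. This paper asks how many subjects can be accommodated when the selection mechanism is unknown.

For balanced panels the growth condition has been relaxed considerably. Kato, Galvao and Montes-Rojas (2012) introduced it for the fixed effects estimator of Koenker (2004), and Galvao, Gu and Volgushev (2020) reduced it to $N(\log T)^2/T\to0$. Galvao and Kato (2016) treat a smoothed estimator with $N$ proportional to $T$, and Lamarche and Parker (2023) develop inference for the penalized estimator. The strongest results we know of are those of Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026), who derive the bias of order $1/T$ and remove it by a jackknife. Chiang and Wu allow $N=o(T^s)$ for densities of smoothness $s\in(1,2]$, and both papers reach $N=o(T^3)$ with more smoothness. These results do not cover exit that responds to the data. Czarnowske and Stammann (2026) show that predetermined selection creates a feedback bias in fixed effects M-estimators, and Bonhomme, Dano and Graham (2023, 2025) show that feedback can destroy point identification in short panels.

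We make three contributions. First, we show that the improvements for balanced panels do not survive attrition. A simple rule based on past observations shifts the fixed effects estimator by order $T^{-3/4}$, and does the same to the weighted penalized estimator with the true weights (Proposition \ref{P1}). Second, we construct an estimator with a centered Gaussian limit under every exit rule that does not anticipate future data (Theorem \ref{T1}). It allows $N=o(T)$ with one derivative of the density, $N=o(T^{8/5})$ with two, and an exponent approaching $2$ as smoothness grows. Third, we prove that no estimator improves this exponent when $s\ge3/2$ (Theorem \ref{T2}), and we find the exact threshold when the streaming sample is absent (Theorem \ref{T3}). Thus for $1<s\le3/2$ the whole range of Chiang and Wu is recovered under attrition, while for $s>3/2$ it cannot be.

Several ingredients have precedents. Removing bias by estimating products of nuisance errors is the method of Robins, Li, Tchetgen and van der Vaart (2008); see Bonhomme, Jochmans and Weidner (2024) for higher-order corrections in panels. Predictable weights are used to debias adaptively collected data by Deshpande, Mackey, Syrgkanis and Taddy (2018). Our recursion borrows the tangent drift of Brownian motion confined to an interval (Knight 1969). The lower bound perturbs two nuisance parameters jointly, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). What we add is an estimator of products of means that tolerates arbitrary stopping, and an exit rule that conceals the correlation between the two perturbations.

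Section 2 presents the model, the estimator and the results, and Section 3 concludes. All proofs are in the Appendix.

\section{The Model and Proposed Estimator}

\subsection{Background}
Fix $\tau\in(0,1)$. For $i\le N$ and $t\le T$, the possibly unobserved response satisfies
\begin{equation}\label{model}
Y_{it}=\alpha_i+V_{it}'\vartheta_0+u_{it},\qquad P(u_{it}\le0\mid V_{it})=\tau .
\end{equation}
The vector $V_{it}\in\mathbb R^p$ collects treatments and covariates, and $p$ is fixed. The $\alpha_i$ are unrestricted constants. They absorb the intercept and all time-invariant regressors, whose coefficients we do not estimate. Write $\psi_\tau(u)=\tau-1\{u<0\}$ and $\rho_\tau(u)=u\psi_\tau(u)$.

Subject $i$ is recorded at dates $1,\dots,T_i$, where $1\le T_i\le T$. In this model the weighted penalized estimator minimizes
\begin{equation}\label{wpqr}
\sum_{i=1}^N\Big\{\sum_{t\le T_i}\pi_{it}^{-1}\rho_\tau(Y_{it}-a_i-V_{it}'\vartheta)+\lambda_T\rho_\tau(a_i)\Big\},
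\end{equation}
where $0\le\lambda_T=O(\sqrt T)$ and $\pi_{it}$ is the conditional probability that a subject present at $t-1$ is still present at $t$. Unit weights and $\lambda_T=0$ give the fixed effects estimator.

Limits are taken as $N,T\to\infty$. The parameters, distributions and exit rules may change with $(N,T)$, while the constants in the assumptions stay fixed.

\subsection{Attrition}
Let $(\FF_t)$ be a filtration describing everything that has happened by date $t$, whether or not the researcher sees it.

\begin{assumption}\label{A1}
The vectors $(V_{it},u_{it})$, $i\le N$, are $\FF_t$-measurable, mutually independent, and jointly independent of $\FF_{t-1}$. Their laws may depend on $i$ but not on $t$.
\end{assumption}

\begin{assumption}\label{A2}
(a) $\{T_i\ge t\}\in\FF_{t-1}$ for all $i$ and $t$. (b) For some $c_0\in(0,1)$, $P(\sum_iT_i\ge c_0NT)\to1$.
\end{assumption}

Assumption \ref{A1} is the sampling scheme of Harding and Lamarche. Assumption \ref{A2}(b) says that the number of recorded observations is of order $NT$. It replaces their positivity condition and permits histories after which exit is certain. Assumption \ref{A2}(a) says that $T_i$ is a stopping time. Exit may therefore depend on $\alpha_i$, on all past responses and covariates, on private information and on other subjects, through an unknown rule that differs across subjects and dates.

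Selection on the current response is covered when there is a streaming sample. Suppose a subject sees $Y_{it}$ and leaves without reporting it. Harding and Lamarche motivate their Assumption 3 by a streaming reading that has the same joint law with the selection indicator as the missing response. If this holds conditionally on the past, the covariates and the other subjects, we can put the reading in place of $Y_{it}$ and set $T_i=t$. The completed data satisfy Assumptions \ref{A1} and \ref{A2}(a). Only one reading per departing subject is used.

\subsection{Identification}
Let $F_i(\cdot|v)$ be the distribution function of $u_{it}$ given $V_{it}=v$.

\begin{assumption}\label{A3}
There are $s\ge1$ and $M\geq1$ such that $|V_{it}|\le M$ and the eigenvalues of $\mathrm{Var}(V_{it})$ are at least $1/M$. On $[-1/M,1/M]$, $F_i(\cdot|v)$ has a density $f_i(\cdot|v)$ with $f_i(0|v)\ge1/M$. Its derivatives of orders $0,\dots,\lfloor s\rfloor$ are bounded by $M$. If $s$ is not an integer, the last of them is H\"older with exponent $s-\lfloor s\rfloor$ and constant $M$.
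\end{assumption}

For $s=1$ this is a local version of the conditions in Galvao, Gu and Volgushev (2020). With $\dot f_i$ denoting the derivative of the density, define
\begin{gather*}
f_i=Ef_i(0|V_{it}),\qquad g_i=E[f_i(0|V_{it})V_{it}]/f_i,\qquad \gamma_i=E[\dot f_i(0|V_{it})(V_{it}-g_i)],\\
\Gamma_i=E[f_i(0|V_{it})(V_{it}-g_i)(V_{it}-g_i)'],\qquad \Omega_i=E[(V_{it}-g_i)(V_{it}-g_i)'].
\end{gather*}
By optional stopping, $E\sum_{t\le T_i}(V_{it}-g_i)\psi_\tau(u_{it})=0$. The identifying moment thus needs no weights. The difficulty is that $\alpha_i$ and $g_i$ must be estimated, and exit can be correlated with the estimation errors. The next result shows how large the effect can be.

\begin{proposition}\label{P1}
Let $\tau=1/2$, $\vartheta_0=0$ and $T$ be even. Let $V_{it}=\pm1$ with equal probabilities, and let $u_{it}$ be standard logistic and independent of $V_{it}$. For any $0\le\lambda_T=O(\sqrt T)$, there are $c>0$ and an exit rule, depending only on the subject's recorded past and with $\pi_{it}\ge1/2$, for which the following holds. If $N^2/T\to\infty$, then with probability tending to one every minimizer of \eqref{wpqr} has slope at least $cT^{-3/4}$. This is so both with the true weights and with unit weights.
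\end{proposition}

Since $\sqrt{NT}\,T^{-3/4}=(N^2/T)^{1/4}$, the condition of Harding and Lamarche cannot be improved by more than logarithms for \eqref{wpqr} under Assumption \ref{A2}.

Our remedy is to estimate $\alpha_i$ and $g_i$ from an initial stretch of data and to correct the later scores. The bias of those scores is, to leading order, a sum of products of means. U-statistics estimate such products without bias at a fixed sample size, but not at a stopping time. We use a different device. Let $(w_t,\psi_t)$ be i.i.d.\ with means $(\mu,A)$, and let $v_t$ be determined before date $t$. Then
\begin{equation}\label{key}
\sum_{t\le k}w_tv_t=k\mu A+\sum_{t\le k}\{(w_t-\mu)v_t+\mu(\psi_t-A)\}-\mu\sum_{t\le k}(\psi_t-v_t).
\end{equation}
The middle sum is a martingale, so stopping can create bias only through the last one. We choose $v_t$ to keep the last sum bounded at every date while remaining small in mean square.

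\subsection{A Quantile Estimator}
Choose an integer $m$, put $h=m^{-1/(2s+1)}$ and $h_j=2^{-j}h$, and let $J$ be the largest $j$ with $h_j\ge m^{-1/2}$. Let $K$ be a continuously differentiable kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^lK(u)du=0$ for integers $1\le l\le s$. Write $K_h(u)=K(u/h)/h$ and $\dot K_h(u)=-dK_h(u)/du$. For $R\ge1$ define
\[
\mathsf v_R(x)=\begin{cases}R^{-1}\tan\{x/(8R)\},&|x|\le8R\arctan R,\\ \mathrm{sign}(x),&\text{otherwise.}\end{cases}
\]
For a sequence $(x_t)_{t>3m}$, let $\MA_L(x)_t=L^{-1}\sum_{l=1}^Lx_{t-l}$, with $x_t=0$ for $t\le3m$. The estimator has three steps, and every sum uses recorded observations only.

\medskip\noindent\emph{Step 1.} Let $(a_i,b_i)$ be the intercept and slope of subject $i$'s own quantile regression on dates $t\le m$. With $\check u_{it}=Y_{it}-a_i-V_{it}'b_i$ and sums over $m<t\le2m$, put
\[
\hat f_i=\frac1m\sum_tK_h(\check u_{it}),\quad \hat g_i=\frac1{m\hat f_i}\sum_tV_{it}K_h(\check u_{it}),\quad
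\hat\gamma_i=\frac1m\sum_t\hat V_{it}\dot K_h(\check u_{it}),
\]
where $\hat V_{it}=V_{it}-\hat g_i$. For a trial slope $b$, write $u_{it}(b)=Y_{it}-a_i-V_{it}'b$ and
\[
H_{t_0,t_1}(b)=\sum_i\sum_{t_0<t\le t_1\wedge T_i}\hat V_{it}\hat V_{it}'K_{h_J}(u_{it}(b)).
\]

\noindent\emph{Step 2.} Let $\bar b$ be the average of the $b_i$ over subjects with $T_i\ge m$, and put
\[
\tilde\vartheta=\bar b+H_{2m,3m}(\bar b)^{-1}\sum_i\sum_{2m<t\le3m\wedge T_i}\hat V_{it}\psi_\tau(u_{it}(\bar b)).
\]

\noindent\emph{Step 3.} Suppress $i$. For $t>3m$ let $\tilde u_t=u_{t}(\tilde\vartheta)$ and $\psi_t=\psi_\tau(\tilde u_t)$. Define
\begin{align*}
w_{0t}&=\hat V_tK_h(\tilde u_t),& w_{jt}&=\hat V_t(K_{h_j}-K_{h_{j-1}})(\tilde u_t),\\
\dot w_{0t}&=\hat V_t\dot K_h(\tilde u_t)-\hat\gamma,& \dot w_{jt}&=\hat V_t(\dot K_{h_j}-\dot K_{h_{j-1}})(\tilde u_t),\qquad 1\le j\le J.
\end{align*}
For $0\le j\le J$, compute recursively
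\[
v_{jt}=\mathsf v_{R_j}\Big(\sum_{3m<k<t}(\psi_k-v_{jk})\Big),\qquad z_{jt}=\MA_{L_{1j}}\big(\psi\cdot\MA_{L_{2j}}(\psi)\big)_t,
\]
where $R_j=2^{3j/4}h^s\sqrt T$, $L_{1j}=\lceil h_j^{-3/2}\rceil$ and $L_{2j}=\lceil m^{1/2}h_j^{-3/4}\rceil$. The corrected score is
\begin{equation}\label{score}
\phi_{it}=\hat V_t\psi_t-\frac1{\hat f}\sum_{j=0}^Jw_{jt}v_{jt}-\frac1{2\hat f^2}\Big\{\hat\gamma\,\psi_tv_{0t}+\sum_{j=0}^J\dot w_{jt}z_{jt}\Big\}.
\end{equation}
With $\hat H=H_{3m,T}(\tilde\vartheta)$, the estimator and its estimated covariance matrix are
\[
\hat\vartheta=\tilde\vartheta+\hat H^{-1}\sum_i\sum_{3m<t\le T_i}\phi_{it},\qquad
\hat\Sigma=\tau(1-\tau)\hat H^{-1}\Big(\sum_i\sum_{3m<t\le T_i}\hat V_{it}\hat V_{it}'\Big)\hat H^{-1}.
\]
The required inverses exist with probability tending to one. Otherwise the estimator is defined arbitrarily.

\subsection{Asymptotic Theory}
A limiting covariance matrix requires one more condition.

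\begin{assumption}\label{A4}
$(NT)^{-1}\sum_iT_i\Omega_i\to D_0$ and $(NT)^{-1}\sum_iT_i\Gamma_i\to D_1$ in probability, for nonrandom matrices $D_0$ and $D_1$.
\end{assumption}

Both limits are positive definite by Assumptions \ref{A2}(b) and \ref{A3}. Our main result is the following.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold, and put $\kappa=\min\{s,4s/(2s+1)\}$. Suppose $N=O(T^\kappa)$ and $T/\log T\le m\le c_0T/6$. With $G=\sum_i(T_i-3m)_+\Gamma_i$,
\begin{equation}\label{expansion}
\hat\vartheta-\vartheta_0=G^{-1}\sum_i\sum_{3m<t\le T_i}(V_{it}-g_i)\psi_\tau(u_{it})+O_p\Big(\frac{\sqrt{m/T}}{\sqrt{NT}}+m^{-(1+\kappa)/2}\Big).
\end{equation}
(a) If $m=\lfloor c_0T/6\rfloor$, then $\sqrt{NT}(\hat\vartheta-\vartheta_0)=O_p(1)$.

\noindent(b) If $N=o(T^\kappa)$, Assumption \ref{A4} holds and $m=\lceil T\max\{1/\log T,(N/T^\kappa)^{1/4}\}\rceil$, then
\[
\sqrt{NT}(\hat\vartheta-\vartheta_0)\leadsto\mathcal N\big(0,\ \tau(1-\tau)D_1^{-1}D_0D_1^{-1}\big),
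\]
and $NT\hat\Sigma$ converges in probability to this covariance matrix.
\end{theorem}

The covariance matrix is that of Kato, Galvao and Montes-Rojas (2012), with each subject counted in proportion to the length of its record. The corrections cost nothing to first order, and no inverse probabilities appear.

The next result applies to all estimators. For $p=1$ and $\epsilon_0\in(0,1)$, let $\mathcal P_{NT}$ be the set of designs that satisfy Assumptions \ref{A1}, \ref{A2}(a) and \ref{A3}, have independent subjects, and have $P(T_i=T)\ge1-\epsilon_0$ for every $i$. Every sequence of such designs satisfies Assumption \ref{A2}(b) with $c_0=(1-\epsilon_0)/2$.

\begin{theorem}\label{T2}
Let $s\ge1$ and let $M$ be sufficiently large. There is $c>0$ such that, for all $N$ and $T$ and every estimator $\check\vartheta$,
\[
\sup_{P\in\mathcal P_{NT}}P\Big(|\check\vartheta-\vartheta_0|\ge c\,T^{-\frac12-\frac s{2s+1}}\max\{N^{-1/4},T^{-1/2}\}\Big)\ge\frac13 .
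\]
Consequently, for $s\ge3/2$, an estimator that is $\sqrt{NT}$-consistent uniformly over $\mathcal P_{NT}$ exists if and only if $N=O(T^{4s/(2s+1)})$.
\end{theorem}

The threshold is the same for every $\epsilon_0>0$. Losing a small fixed fraction of subjects in an unknown way therefore rules out $N$ of order $T^2$ at every finite $s$, although $N=o(T^3)$ is attainable in smooth balanced panels.

\subsection{Estimation without a Streaming Sample}
If exit depends on the current response and no substitute for it is recorded, Assumption \ref{A2}(a) must be weakened to
\begin{equation}\label{HW}
\{T_i\ge t\}\in\FF_t\quad\text{for all $i$ and $t$.}
\end{equation}
Let $J^\circ$ be the largest $j$ with $h_j^s\ge m^{-1/2}$, and let $L_j^\circ=\lceil h_j^{-1-s}\rceil$. Define $\hat\vartheta^\circ$ in the same way as $\hat\vartheta$, with \eqref{score} replaced by
\[
\phi^\circ_{it}=\hat V_t\psi_t-\hat f^{-1}\sum_{j=0}^{J^\circ}w_{jt}\,\MA_{L_j^\circ}(\psi)_t .
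\]
Let $\mathcal P^\circ_{NT}$ be defined as $\mathcal P_{NT}$, with \eqref{HW} in place of Assumption \ref{A2}(a).

\begin{theorem}\label{T3}
Let $s>1$ and replace Assumption \ref{A2}(a) by \eqref{HW}. Then Theorem \ref{T1} holds for $\hat\vartheta^\circ$ with $\kappa=1$. Moreover, for $M$ sufficiently large there is $c>0$ such that every estimator satisfies
\[
\sup_{P\in\mathcal P^\circ_{NT}}P\big(|\check\vartheta-\vartheta_0|\ge c\min\{T^{-1},N^{-1/2}\}\big)\ge1/3 .
\]
Uniform $\sqrt{NT}$-consistency over $\mathcal P^\circ_{NT}$ is therefore possible if and only if $N=O(T)$.
\end{theorem}

\section{Conclusions}

Centered Gaussian inference in a panel quantile model with attrition does not require a model of the exit decision, nor $T$ larger than $N^2$. For $s>1$ and $N=o(T)$, it does not require a streaming sample either, even under selection on the current response. For $s\ge3/2$, one valid reading per departing subject raises the exact threshold from $T$ to $T^{4s/(2s+1)}$. Our results assume independence over time and a known lower bound on the smoothness. We do not claim that the exponent in Theorem \ref{T1} is optimal for $s<3/2$, and we have not studied finite sample performance.

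\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M., A. Higgins and M. Weidner (2026): ``Quantile Methods in Large Panels with Fixed Effects,'' arXiv:2610.38665.

Bonhomme, S., K. Dano and B. S. Graham (2023): ``Identification in a Binary Choice Panel Data Model with a Predetermined Covariate,'' arXiv:2301.05733.

Bonhomme, S., K. Dano and B. S. Graham (2025): ``Moment Restrictions for Nonlinear Panel Data Models with Feedback,'' arXiv:2506.12569.

Bonhomme, S., K. Jochmans and M. Weidner (2024): ``A Neyman-Orthogonalization Approach to the Incidental Parameter Problem,'' preprint.

Chiang, H. D., and W. B. Wu (2026): ``Bias Correction and Inference for Panel Quantile Regression,'' arXiv:2610.36443.

Czarnowske, D., and A. Stammann (2026): ``Inference for Fixed Effects Estimators when Panels are Unbalanced,'' arXiv:2607.10246.

Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy (2018): ``Accurate Inference for Adaptive Linear Models,'' \emph{Proceedings of ICML}.

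Galvao, A. F., J. Gu and S. Volgushev (2020): ``On the Unbiased Asymptotic Normality of Quantile Regression with Fixed Effects,'' \emph{Journal of Econometrics}, 218.

Galvao, A. F., and K. Kato (2016): ``Smoothed Quantile Regression for Panel Data,'' \emph{Journal of Econometrics}, 193.

Hall, P., and C. C. Heyde (1980): \emph{Martingale Limit Theory and Its Application}. Academic Press.

Harding, M., and C. Lamarche (2018): ``A Panel Quantile Approach to Attrition Bias in Big Data: Evidence from a Randomized Experiment,'' arXiv:1808.03364.

Hausman, J. A., and D. A. Wise (1979): ``Attrition Bias in Experimental and Panel Data: The Gary Income Maintenance Experiment,'' \emph{Econometrica}, 47.

Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012): ``Asymptotics for Panel Quantile Regression Models with Individual Effects,'' \emph{Journal of Econometrics}, 170.

Knight, F. B. (1969): ``Brownian Local Times and Taboo Processes,'' \emph{Transactions of the American Mathematical Society}, 143.

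Koenker, R. (2004): ``Quantile Regression for Longitudinal Data,'' \emph{Journal of Multivariate Analysis}, 91.

Lamarche, C., and T. Parker (2023): ``Wild Bootstrap Inference for Penalized Quantile Regression for Longitudinal Data,'' \emph{Journal of Econometrics}, 235.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008): ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' \emph{IMS Collections}, 2.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): ``Semiparametric Minimax Rates,'' \emph{Electronic Journal of Statistics}, 3.

van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line and do not depend on $i,j,t,m,N$ or $T$. Subject-level statistics are defined for all subjects and dates from the latent complete data. This does not alter the estimator. We use repeatedly that
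\[
(mh)^{-1/2}=h^s,\qquad m^{-1/2}\le h^s\le m^{-1/3},\qquad m^{-1/2}\le h_J<2m^{-1/2}.
\]

\begin{lemma}\label{L1}
Let $\psi_1,\dots,\psi_n$ be i.i.d.\ with $|\psi_t|\le1$ and mean $A$, and let $R\ge1$. Put $I_0=0$, $v_t=\mathsf v_R(I_{t-1})$ and $I_t=I_{t-1}+\psi_t-v_t$. Then $\max_t|I_t|\le15R$ and $\sum_tEv_t^2\le n(4A^2+2R^{-2})$.
\end{lemma}

\begin{proof}
Each step of $I$ has size at most $2$. If $|I_{t-1}|\ge8R\arctan R$, which is at least $2\pi$, then $v_t=\mathrm{sign}(I_{t-1})$ and $|I_t|\le|I_{t-1}|$. Hence $|I_t|\le4\pi R+2\le15R$.

Let $U(x)=\int_0^x\mathsf v_R\ge0$ and $W=\mathsf v_R^2+R^{-2}$. Almost everywhere, $0\le d\mathsf v_R/dx\le W/8$, and so $|d\log W/dx|\le1/4$. Within distance $2$ of $I_{t-1}$, the second derivative of $U$ is therefore at most $e^{1/2}W(I_{t-1})/8\le W(I_{t-1})/4$. It follows that
\[
U(I_t)\le U(I_{t-1})+v_t(\psi_t-v_t)+\tfrac12(v_t^2+R^{-2}).
\]
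Also $Ev_t\psi_t=AEv_t\le A^2+Ev_t^2/4$. Taking expectations and summing gives $0\le nA^2+n/(2R^2)-\sum_tEv_t^2/4$.
\end{proof}

\begin{lemma}\label{L2}
Let Assumptions \ref{A1} and \ref{A3} hold, with $N\le T^2$ and $T/\log T\le m\le T/2$. Define
\[
\Lambda_i=1+m^{1/2}(|a_i-\alpha_i|+|b_i-\vartheta_0|)+h^{-s}(|\hat f_i-f_i|+|\hat g_i-g_i|)+h^{1-s}|\hat\gamma_i-\gamma_i| .
\]
Then $N^{-1}\sum_i\Lambda_i^q=O_p(1)$ for every $q$. In particular, $\max_i\Lambda_i=o_p(m^\epsilon)$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $Z_t=(1,V_{it}')'$, $S(\theta)=m^{-1}\sum_{t\le m}Z_t\psi_\tau(u_{it}-Z_t'\theta)$ and $\Xi_i=\sup_\theta|S(\theta)-ES(\theta)|$. For a bounded VC class, each moment of the supremum of the empirical process is bounded by a constant that does not depend on the distribution (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Thus $\|\Xi_i\|_q\le C_qm^{-1/2}$ for all $q$, and $\max_i\Xi_i=o_p(1)$.

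By Assumption \ref{A3}, there is $x_0>0$ such that $\theta'ES(\theta)\le-c|\theta|^2$ for $|\theta|\le x_0$. Let $\hat\theta_i$ be the estimation error of $(a_i,b_i)$, and let $\theta$ be the point of norm $\min\{|\hat\theta_i|/2,x_0\}$ on the segment from $0$ to $\hat\theta_i$. Since $-S(\theta)$ is a subgradient of a convex function minimized at $\hat\theta_i$, we have $\theta'S(\theta)\ge0$. Therefore $c|\theta|\le\Xi_i$. With probability tending to one, $|\hat\theta_i|\le C\Xi_i$ for all $i$.

Condition on $\FF_m$, on the event that $\max_i|\hat\theta_i|$ is small. The averages of $Z_tK_h(\check u_{it})$ and $Z_t\dot K_h(\check u_{it})$ over $m<t\le2m$ have means
\[
E[Z_tf_i(0|V_{it})]+O(h^s+|\hat\theta_i|),\qquad E[Z_t\dot f_i(0|V_{it})]+O(h^{s-1}+|\hat\theta_i|^{(s-1)\wedge1}),
\]
the second after an integration by parts. By Rosenthal's inequality, their centered $L^q$ norms are $O((mh)^{-1/2})=O(h^s)$ and $O(h^{s-1})$. Moreover $m^{-((s-1)\wedge1)/2}\le h^{s-1}$. The errors of the two averages, divided by $h^s$ and $h^{s-1}$ respectively, thus have cross-sectional moments of every order that are $O_p(1)$. In particular $\min_i\hat f_i\ge1/(2M)$ with probability tending to one. The claim follows because $\hat g_i$ and $\hat\gamma_i$ are polynomials in these averages and $1/\hat f_i$.
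\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
We use the rank form of the profiled score, as do Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026). Fix a subject. Let $T=2n$, $k=\lfloor\sqrt n\rfloor$, $b=c_1T^{-3/4}$ and $e_t=Y_t-V_tb$. The $e_t$ are i.i.d.\ and almost surely distinct.

Consider three patterns of weights $\omega_t$: (1) unit weights on $t\le n$ and zero afterwards; (2) unit weights at all dates; (3) as in (2), except that $\omega_{n+1}=2$. For the unweighted estimator, take (3) equal to (2). For pattern $l$, let $\hat a^{(l)}$ minimize $\sum_t\omega_t\rho_\tau(e_t-a)+\lambda_T\rho_\tau(a)$. The first-order condition provides numbers $r_t^{(l)}$, depending only on $(e_1,\dots,e_T)$, such that
\[
|r^{(l)}_t|\le\omega_t/2,\qquad r^{(l)}_t=\omega_t\,\mathrm{sign}(e_t-\hat a^{(l)})/2\ \text{ if }e_t\ne\hat a^{(l)},\qquad \Big|\sum_tr^{(l)}_t\Big|\le\lambda_T/2,
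\]
and $-S^{(l)}=-\sum_tV_tr_t^{(l)}$ is a subgradient at $b$ of the subject's profiled criterion. The number of $e_t\le\hat a^{(l)}$ in the sample used is within $\lambda_T/2+1$ of half its size, for $l=1,2$.

Let $B$ index the $k$ smallest of $e_1,\dots,e_n$ that exceed $\hat a^{(1)}$, and let $D=\{\sum_{t\in B}V_t>0\}$. On $D$, the subject leaves after date $n$ with probability $1/2$. There are no other exits. The realized score $S$ equals $S^{(2)}$ off $D$, and equals $S^{(1)}$ or $S^{(3)}$ with equal probabilities on $D$. Hence
\[
ES=ES^{(2)}+E\Big[1_D\sum_tV_t\bar r_t\Big],\qquad \bar r_t=\tfrac12(r_t^{(1)}-r_t^{(2)})+\tfrac12(r_t^{(3)}-r_t^{(2)}).
\]
Given all the $e_t$, the $V_t$ are independent with means $O(b)$, because the logistic log density is Lipschitz. So $ES^{(2)}$ and the terms with $t\notin B$ contribute $O(Tb)$. Replacing $(V_t)_{t\in B}$ by fair signs changes their joint law by $O(kb)$ in total variation, and changes $ES$ by $O(k^2b)=O(Tb)$. For fair signs and $t\in B$, symmetry gives $E[1_DV_t]=\beta_k:=k^{-1}E(\sum_{B}V_t)_+\ge ck^{-1/2}$. Thus
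\[
ES=\beta_k\,E\sum_{t\in B}\bar r_t+O(Tb).
\]

The extra weight in pattern (3) changes the derivative in $a$ by at most $1/2$, whereas crossing an $e_t$ changes it by at least $1$. No $e_t$ therefore lies strictly between $\hat a^{(2)}$ and $\hat a^{(3)}$, and $\sum_B|r_t^{(3)}-r_t^{(2)}|\le2$. For $t\in B$, the difference $r_t^{(1)}-r_t^{(2)}$ is nonnegative and equals $1$ if $e_t<\hat a^{(2)}$.

Let $y$ be the population median of $e_t$, and let $N_1,N_2$ count the $e_t\le y$ in the two halves of the panel. They are independent binomial variables with parameters $(n,1/2)$. Put $x=\lambda_T/2+1+k=O(\sqrt n)$. If $N_1\ge n/2+x$ and $N_1+N_2<n-x$, then $\max_Be_t\le y<\hat a^{(2)}$. By the central limit theorem, this event has probability bounded away from zero for large $T$. Hence $E\sum_B\bar r_t\ge ck-1$, and $ES\ge cT^{1/4}$ when $c_1$ is small, whatever the value of $\alpha_i$.

Conditional independence also gives $ES^2\le C(T+T^2b^2)\le CT$. If $N^2/T\to\infty$, Chebyshev's inequality shows that the sum of the scores over subjects is positive with probability tending to one. The profiled criterion is convex and then has a negative subgradient at $b$, so all its minimizers are at least $b$.
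\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put
\[
\omega=\sqrt{m/T},\qquad \delta=m^{-(1+\kappa)/2}=\max\{m^{-(1+s)/2},\ m^{-1/2}h^{2s}\}.
\]
Since $m\ge T/\log T$, every negative power of $m$ is $o(\omega)$.

\medskip\noindent\emph{(i) Conventions.}
Steps 2 and 3 each update a trial slope $b$ on a window $(t_0,t_1]$ of length $\ell\ge m$, and $b$ is $\FF_{t_0}$-measurable. Suppose $d=b-\vartheta_0=O_p(m^{-1/2})$, which is verified in (iii). Add $m^{1/2}|d|$ to each $\Lambda_i$; the conclusion of Lemma \ref{L2} is unchanged. We condition on $\FF_{t_0}$ and work on the $\FF_{t_0}$-measurable event $\max_i\Lambda_i\le m^{1/8}$, whose probability tends to one. On it, for large $m$, $\hat f_i\ge1/(2M)$, $|\hat V_{it}|\le3M$, and all densities below are evaluated in $[-1/M,1/M]$. Expectations are conditional on $\FF_{t_0}$, and $\OL(x)$ denotes a quantity bounded by $C\Lambda_i^Cx$.

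Let $\ssum$ denote summation over $t_0<t\le t_1\wedge T_i$, and let $n_i$ be the number of terms. Write $X_i=\Rm(x,y)$ if $X_i=\ssum\xi_{it}+B_i$, where $\xi_{it}$ is a function of $\FF_{t_0}$ and of subject $i$'s data through date $t$, and
\[
E[\xi_{it}|\FF_{t-1}]=0,\qquad\sum_{t_0<t\le t_1}E|\xi_{it}|^2=\OL(\ell x^2),\qquad E|B_i|=\OL(y).
\]
By Minkowski's inequality, such remainders are added by adding their arguments. By Assumptions \ref{A1} and \ref{A2}(a), the variables $1\{T_i\ge t\}\xi_{it}$ are orthogonal across pairs $(i,t)$. Lemma \ref{L2} then gives
\begin{equation}\label{agg}
X_i=\Rm(x,y)\text{ for all }i\quad\Longrightarrow\quad\sum_iX_i=O_p(\sqrt{N\ell}\,x+Ny).
\end{equation}

\medskip\noindent\emph{(ii) Population expansions.}
Fix $i$, and define $\psi_t,w_{jt},\dot w_{jt}$ as in Step 3 with trial slope $b$. Denote their means by $A,\mu_j,\dot\mu_j$. The residual is $u-\Delta$, where $\Delta=a_i-\alpha_i+V'd=\OL(m^{-1/2})$. Let
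\[
\Psi(y)=E[\hat V\{\tau-F_i(\Delta+y|V)\}],\qquad\mu=E[\hat Vf_i(\Delta|V)],\qquad\dot\mu=E[\hat V\dot f_i(\Delta|V)].
\]
Because $E[(V-g_i)f_i(0|V)]=0$, we have $\mu=\OL(h^s)$. Also $\dot\mu=O(1)$ and, as in Lemma \ref{L2}, $\dot\mu-\hat\gamma_i=\OL(h^{s-1})$. The kernel sums telescope, so for $k\le J$,
\begin{equation}\label{tel}
\sum_{j\le k}\mu_j=\mu+O(h_k^s),\qquad\hat\gamma_i+\sum_{j\le k}\dot\mu_j=\dot\mu+O(h_k^{s-1}).
\end{equation}
From this and the boundedness of the density,
\begin{equation}\label{mom}
\begin{aligned}
\mu_j&=\OL(h_j^s),& E|w_{jt}-\mu_j|^2&\le Ch_j^{-1},\\
\dot\mu_j&=\OL(h_j^{s-1}),& E|\dot w_{jt}-\dot\mu_j|^2&\le Ch_j^{-3}.
\end{aligned}
\end{equation}

Let $y_*=-(a_i-\alpha_i)-g_i'd$, so that $\Delta+y_*=(V-g_i)'d$. Expanding $F_i$ at zero gives
\[
\Psi(y_*)=-\Gamma_id+O(|d|^2),\qquad A=f_iy_*+\OL(m^{-1}).
\]
Hence $A=\OL(m^{-1/2})$ and $y_*=A/\hat f_i+\OL(m^{-1/2}h^s)$. Expanding at $\Delta$ instead gives
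\[
\Psi(y_*)=\Psi(0)-\mu y_*-\tfrac12\dot\mu y_*^2+O(|y_*|^{1+(s\wedge2)}),
\]
and the remainder is $\OL(\delta)$ because $\kappa\le s\wedge2$. In particular,
\begin{equation}\label{crude}
\Psi(0)=-\Gamma_id+\OL(m^{-1/2}h^s).
\end{equation}
Replacing $y_*$ by $A/\hat f_i$ in the linear and quadratic terms costs $\OL(m^{-1/2}h^{2s})$. Using \eqref{tel} with $k=J$ costs a further $\OL(m^{-(1+s)/2})$. Therefore
\begin{equation}\label{fine}
\Psi(0)-\frac A{\hat f_i}\sum_{j\le J}\mu_j-\frac{A^2}{2\hat f_i^2}\Big(\hat\gamma_i+\sum_{j\le J}\dot\mu_j\Big)=-\Gamma_id+\OL(\delta+|d|^2).
\end{equation}

\medskip\noindent\emph{(iii) The Jacobian and the preliminary slope.}
Let $H=H_{t_0,t_1}(b)$ and $G=\sum_in_i\Gamma_i$. By Assumption \ref{A2}(b) and $3m\le c_0T/2$, with probability tending to one $\sum_i(T_i-3m)_+\ge c_0NT/2$. At least $c_0N/2$ subjects then have $T_i>3m$. Since the eigenvalues of $\Gamma_i$ are at least $M^{-2}$, we have $G^{-1}=O_p(1/(N\ell))$ in both windows.

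A summand of $H$ has second moment $O(m^{1/2})$ and mean
\[
\Gamma_i+f_i(\hat g_i-g_i)(\hat g_i-g_i)'+\OL(m^{-1/2})=\Gamma_i+\OL(m^{-1/2}).
\]
Subject $i$ thus contributes $n_i\Gamma_i+\Rm(m^{1/4},\ell m^{-1/2})$ to $H$. By \eqref{agg},
\[
H-G=O_p(N\ell\varepsilon),\qquad\varepsilon=m^{-1/2}+N^{-1/2}m^{-1/4}.
\]
For any score sum $S$, it follows that
\begin{equation}\label{newton}
b+H^{-1}S-\vartheta_0=H^{-1}(S+Gd)+O_p(\varepsilon|d|).
\end{equation}

In Step 2, $|\bar b-\vartheta_0|\le CN^{-1}\sum_i|b_i-\vartheta_0|$ with probability tending to one, and this is $O_p(m^{-1/2})$. By \eqref{crude}, $\ssum\hat V_t\psi_t=-n_i\Gamma_id+\Rm(1,m^{1/2}h^s)$. Equations \eqref{agg} and \eqref{newton} yield
\begin{equation}\label{pilot}
\tilde\vartheta-\vartheta_0=O_p\big(m^{-1/2}(N^{-1/2}+h^s)\big).
\end{equation}
So (i) applies to Step 3 as well. From now on $b=\tilde\vartheta$ and the window is $(3m,T]$. By \eqref{pilot},
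\begin{equation}\label{dsmall}
\varepsilon|d|+|d|^2=O_p(h^s/m+N^{-1/2}m^{-3/4})=O_p(\delta+\omega/\sqrt{NT}).
\end{equation}

\medskip\noindent\emph{(iv) The terms containing $v_{jt}$.}
Note that $R_j\ge h^{-1/2}\ge1$. Identity \eqref{key} holds pathwise, and Lemma \ref{L1} bounds its last sum at all dates, including $T_i$. Together with \eqref{mom}, this gives
\[
\ssum w_{jt}v_{jt}=n_i\mu_jA+\Rm\big(h_j^{-1/2}(m^{-1/2}+R_j^{-1})+h_j^s,\ h_j^sR_j\big).
\]
Here $\sum_jh_j^{-1/2}m^{-1/2}\le Cm^{-1/4}$ and $h_j^{-1/2}/R_j=2^{-j/4}\omega$. Also $h_j^sR_j\le2^{-j/4}h^{2s}\sqrt T\le2^{-j/4}T\delta$. Hence
\begin{equation}\label{first}
\sum_j\ssum w_{jt}v_{jt}=n_iA\sum_j\mu_j+\Rm(\omega,T\delta).
\end{equation}
The same argument applies with $\psi_t$ in place of $w_{0t}$, because $|\psi_t|\le1$ and $A=\OL(h^s)$. Thus
\begin{equation}\label{square}
\ssum\psi_tv_{0t}=n_iA^2+\Rm(\omega,T\delta).
\end{equation}

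\medskip\noindent\emph{(v) The terms containing $z_{jt}$.}
For any sequence $x$,
\begin{equation}\label{ma}
\sum_{3m<t\le k}\{x_t-\MA_L(x)_t\}=\sum_{l=0}^{L-1}(1-l/L)x_{k-l}.
\end{equation}
If $x_t$ is predictable, $L\le2m$, $q\ge2$ and the $\theta_l\in[0,1]$ are constants, Burkholder's and Minkowski's inequalities give
\begin{equation}\label{burk}
\Big\|\sum_{l<L}\theta_l\psi_{k-l}x_{k-l}\Big\|_q\le C_q(\sqrt L+L|A|)\max_t\|x_t\|_q=\OL\big(\sqrt L\max_t\|x_t\|_q\big).
\end{equation}
We also use $E\max_{k\le T}|X_k|\le T^{1/q}\max_k\|X_k\|_q$, with a fixed large $q$ chosen below.

Fix $j$ and write $L_1=L_{1j}$, $L_2=L_{2j}$, $\bar\psi=\MA_{L_2}(\psi)$ and $\nu_j=m^{-1/4}h_j^{-3/8}$. Both lengths are at most $2m$. Each of $L_1/L_2$, $L_2/m$, $h_j^{-3}/(L_1L_2)$ and $1/L_2$ is at most $C\nu_j^2$. By \eqref{burk}, $\|\bar\psi_t\|_q=\OL(L_2^{-1/2})$, and a second application gives $\|z_{jt}\|_2=\OL((L_1L_2)^{-1/2})$. Now
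\begin{align*}
\ssum\dot w_{jt}z_{jt}=n_i\dot\mu_jA^2&+\ssum\big\{(\dot w_{jt}-\dot\mu_j)z_{jt}+\dot\mu_j(\psi_t-A)(\bar\psi_t+A)\big\}\\
&-\dot\mu_j\ssum(\psi_t\bar\psi_t-z_{jt})-\dot\mu_jA\ssum(\psi_t-\bar\psi_t).
\end{align*}
The terms in braces are martingale differences with $L^2$ norm $\OL(\nu_j)$. At a fixed end date, \eqref{ma} and \eqref{burk} bound the $L^q$ norms of the last two terms by $\OL(h_j^{s-1}\sqrt{L_1/L_2})$ and $\OL(h_j^{s-1}\sqrt{L_2/m})$. Maximizing over end dates,
\[
\ssum\dot w_{jt}z_{jt}=n_i\dot\mu_jA^2+\Rm(\nu_j,\ T^{1/q}h_j^{s-1}\nu_j).
\]
We have $\sum_j\nu_j\le Cm^{-1/16}$. We also have
\[
h_j^{s-1}\nu_j=h_j^{1/8}\,m^{-1/4}h_j^{s-3/2}\le h_j^{1/8}\,m\delta .
\]
Indeed, if $s\le3/2$, then $h_j\ge m^{-1/2}$ gives $m^{-1/4}h_j^{s-3/2}\le m^{(1-s)/2}$. If $s\ge3/2$, then $m^{-1/4}\le h$ and $h_j\le h$ give the bound $h^{s-1/2}=m^{1/2}h^{2s}$. Choose $q$ so that $T^{1/q}h^{1/8}\to0$. Summing over $j$,
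\begin{equation}\label{second}
\sum_j\ssum\dot w_{jt}z_{jt}=n_iA^2\sum_j\dot\mu_j+\Rm(\omega,T\delta).
\end{equation}

\medskip\noindent\emph{(vi) Conclusion.}
The difference $\hat V_t\psi_t-(V_t-g_i)\psi_\tau(u_t)$ has mean $\Psi(0)$ and second moment $\OL(m^{-1/2})$. Combining this with \eqref{first}, \eqref{square}, \eqref{second} and \eqref{fine},
\[
\ssum\phi_{it}=\ssum(V_{it}-g_i)\psi_\tau(u_{it})-n_i\Gamma_id+\Rm\big(\omega,\ T(\delta+|d|^2)\big).
\]
Order the pairs $(i,t)$ by date and then by subject. The variables $1\{T_i\ge t\}(V_{it}-g_i)\psi_\tau(u_{it})$, $t>3m$, are bounded martingale differences with predictable variation $\tau(1-\tau)\sum_in_i\Omega_i$. Their sum is thus $O_p(\sqrt{NT})$. Equations \eqref{agg}, \eqref{newton} and \eqref{dsmall} now give \eqref{expansion}, where $H$ may be replaced by $G$ because $\varepsilon=o(\omega)$. Part (a) follows.

In (b), $\omega\to0$ and $NT\delta^2\le(N/T^\kappa)^{(3-\kappa)/4}\to0$. Since $|n_i-T_i|\le3m=o(T)$, we have $G/(NT)\to D_1$ and $\sum_in_i\Omega_i/(NT)\to D_0$ in probability. A martingale array with uniformly vanishing increments, whose predictable variation converges in probability to a constant, has the corresponding Gaussian limit (Hall and Heyde 1980, Corollary 3.1). This proves the limit law. Finally, $\ssum\hat V_{it}\hat V_{it}'=n_i\Omega_i+\Rm(1,Th^s)$, so \eqref{agg} gives the consistency of $NT\hat\Sigma$.
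\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We construct two mixtures of designs, $\mathsf H_0$ and $\mathsf H_1$, that have different slopes and nearly the same recorded data. Let $\epsilon>0$ be a small constant; the constants $C$ do not depend on it. In this proof,
\[
h=T^{-1/(2s+1)},\quad r=\epsilon h^s,\quad\sigma=\epsilon T^{-1/2},\quad L=\lceil T/\sqrt N\rceil,\quad x=L/T,\quad\eta=\sqrt x/4 .
\]

\noindent\emph{(i) Four types of subject.}
Let $V$ be Bernoulli$(1/2)$. Let $\chi$ be smooth, compactly supported in $(-\tau,1-\tau)$ and equal to one near zero. Under $\mathsf H_k$, a subject of type $e=(e_1,e_2)\in\{\pm1\}^2$ has, for $y\in[-\tau,1-\tau]$,
\begin{align*}
P(Y\le y|V=0)&=\tau+y-e_1\sigma(1-r^2)\chi(y)-e_2r\,y\chi(y/h),\\
P(Y\le y|V=1)&=\tau+y-\{e_1\sigma+(e_1e_2+k\eta)r\sigma\}\chi(y).
\end{align*}
The densities differ from one by at most $C\epsilon$ in the H\"older norm of order $s$. They differ from one by at most $C\epsilon T^{-1/2}$ in $L^2$, because $r^2h=\epsilon^2/T$. Since $\sigma\le\epsilon h$, the two $\tau$-quantiles lie where $\chi(y)=\chi(y/h)=1$. They equal $\alpha_e=e_1\sigma(1+e_2r)$ and $\alpha_e+k\eta r\sigma$. Every type therefore satisfies \eqref{model} and Assumption \ref{A3}, with slope $0$ under $\mathsf H_0$ and $\eta r\sigma$ under $\mathsf H_1$.

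Let $Q$ be the law of $(V,Y)$ for type $(1,1)$ under $\mathsf H_0$. Densities and $L^2$ norms are now taken relative to $Q$ and its products. By the form of the distribution functions, the density of type $e$ under $\mathsf H_k$ is
\[
1+\zeta_e+k\eta\zeta_*,\qquad\zeta_*=\tfrac14\sum_ee_1e_2\zeta_e .
\]
The functions $\zeta_e$, $\zeta_*$ and $\zeta_e+\eta\zeta_*$ have mean zero and norm at most $\xi=C\epsilon T^{-1/2}$. We take $\epsilon$ small enough that $T\xi^2\le1$.

\medskip\noindent\emph{(ii) One block.}
Let $\ell^k_e$ be the joint density of a block of at most $L$ observations of type $e$ under $\mathsf H_k$. Let $\pi^0$ be a distribution on types with $\min_e\pi^0(e)\ge1/8$, and put
\begin{equation}\label{tilt}
\pi^1(e)=\pi^0(e)-\eta e_1e_2/4\ \ge1/16,\qquad q^k=\sum_e\pi^k(e)\ell^k_e .
\end{equation}
Expand each product density over subsets of dates. Different subsets give orthogonal terms, and $\|(\zeta_e+\eta\zeta_*)^{\otimes n}-\zeta_e^{\otimes n}\|\le n\eta\xi^n$. Hence
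\begin{equation}\label{lb1}
\|\ell^0_e-1\|\le C\epsilon\sqrt x,\qquad\|\ell^1_e-\ell^0_e\|\le C\eta\epsilon\sqrt x .
\end{equation}
In $q^1-q^0$ the terms for single dates cancel, because $\sum_e\pi^1(e)(\zeta_e+\eta\zeta_*)=\sum_e\pi^0(e)\zeta_e$. Therefore
\begin{equation}\label{lb2}
\|q^1-q^0\|^2\le\sum_{n\ge2}\binom Ln(n+1)^2\eta^2\xi^{2n}\le C\epsilon^4x^3\,1\{L\ge2\}.
\end{equation}
Since $\ell^0_{(1,1)}=1$, we have $q^0\ge1/8$. The Kullback--Leibler divergence of $q^1$ from $q^0$ is thus at most $8\|q^1-q^0\|^2$.

\medskip\noindent\emph{(iii) The exit rules.}
Divide the dates into at most $2/x$ consecutive blocks of length $L$, the last possibly shorter. Types are drawn independently across subjects, uniformly under $\mathsf H_0$ and with probabilities $(1-\eta e_1e_2)/4$ under $\mathsf H_1$. We maintain the following property. Given a subject's record and its presence at the start of a block, its type has law $\pi^0$ under $\mathsf H_0$ and $\pi^1$ under $\mathsf H_1$, related as in \eqref{tilt}.

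After a block other than the last, define
\[
\pi^0_+(e)=\frac{\pi^0(e)\ell^0_e}{q^0},\qquad\tilde\pi(e)=\frac{\pi^1(e)\ell^1_e}{q^1},\qquad\pi^1_+(e)=\pi^0_+(e)-\frac{\eta e_1e_2}4 .
\]
If $\min_e\pi_+^0(e)<1/8$, the subject leaves under both hypotheses. Otherwise let $\lambda=\min_e\tilde\pi(e)/\pi^1_+(e)\in(0,1]$. Under $\mathsf H_0$, every type stays with probability $\lambda$. Under $\mathsf H_1$, type $e$ stays with probability $\lambda\pi^1_+(e)/\tilde\pi(e)\le1$. By Bayes' rule, the probability of staying given the record is $\lambda$ under both hypotheses, and stayers have type laws $\pi^0_+$ and $\pi_+^1$. The property is preserved, and for each type the exit date is a randomized stopping time.

Exit decisions add nothing to the divergence between the recorded data. If $L\ge2$ then $x\le2/\sqrt N$. By the chain rule and \eqref{lb2}, the divergence for all $N$ subjects is at most $CN\epsilon^4x^21\{L\ge2\}\le C\epsilon^4$. By Pinsker's inequality, the total variation distance is at most $C\epsilon^2$.

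\medskip\noindent\emph{(iv) Few subjects leave.}
Under $\mathsf H_0$, $\pi^0$ is the ordinary posterior computed from the subject's complete data, which is a martingale. The first bound in \eqref{lb1}, applied to all $T$ dates, shows that its terminal value is within $C\epsilon$ of $1/4$ in mean. By Doob's inequality, a coordinate ever falls below $1/8$ with probability at most $C\epsilon$.

For the remaining exits, $1-\lambda\le16\max_e|\tilde\pi(e)-\pi^1_+(e)|$, and
\[
q^0\{\tilde\pi(e)-\pi^1_+(e)\}=(q^0-q^1)\tilde\pi(e)+\pi^1(e)(\ell^1_e-\ell^0_e)-\tfrac14\eta e_1e_2(\ell^0_e-q^0).
\]
By \eqref{lb1} and \eqref{lb2}, the right side has $L^1$ norm at most $C\epsilon x$. So each block produces such an exit with probability at most $C\epsilon x$, and $P(T_i<T)\le C\epsilon$ under $\mathsf H_0$. The total variation bound extends this to $\mathsf H_1$. Each type has prior probability at least $3/16$, so the same bound holds for each type. For small $\epsilon$, every assignment of types therefore gives a design in $\mathcal P_{NT}$.

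\medskip\noindent\emph{(v) Conclusion.}
Take $\epsilon$ small enough that the total variation distance is at most $1/3$. Any estimator then has error at least $\eta r\sigma/2$ with probability at least $1/3$ under one of the two mixtures, and hence under one of their components. Since $x\ge\max\{N^{-1/2},T^{-1}\}$, this is the stated bound. After multiplication by $\sqrt{NT}$, the bound is at least $c(N/T^{4s/(2s+1)})^{1/4}$, which proves necessity. Sufficiency for $s\ge3/2$ is Theorem \ref{T1}(a), which holds along every sequence of designs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Under \eqref{HW}, $T_i^+=(T_i+1)\wedge T$ satisfies Assumption \ref{A2}. The slopes $\bar b$ and $\tilde\vartheta$ remain measurable with respect to $\FF_m$ and $\FF_{3m}$. We repeat the proof of Theorem \ref{T1} with $\ssum$ running to $T_i^+$. Each recorded sum differs from the corresponding $\ssum$ by at most one term per subject. That term is $O(m^{1/2})$ in $H$ and $O(1)$ in the score of Step 2. Both fit within the remainders of part (iii), so \eqref{newton} and \eqref{pilot} still hold, and so does \eqref{dsmall} with $\delta=1/m$.

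Since $h_{J^\circ}^s\le Cm^{-1/2}$, the expansions in part (ii) give
\[
\Psi(0)-\hat f_i^{-1}A\sum_{j\le J^\circ}\mu_j=-\Gamma_id+\OL(1/m).
\]
For $j\le J^\circ$ we have $L_j^\circ\le2h_j^{-2s}\le2m$. By \eqref{burk}, $\bar\psi_{jt}=\MA_{L_j^\circ}(\psi)_t$ has $L^q$ norm $\OL(h_j^{(1+s)/2})$. Equations \eqref{key}, \eqref{mom}, \eqref{ma} and \eqref{burk} give
\[
\ssum w_{jt}\bar\psi_{jt}=n_i\mu_jA+\Rm\big(h_j^{s/2},\ T^{1/q}h_j^{(s-1)/2}\big).
\]
Since $|w_{jt}|\le C/h_j$, the possibly missing term satisfies $E\max_t|w_{jt}\bar\psi_{jt}|=\OL(T^{1/q}h_j^{(s-1)/2})$. Because $s>1$, the sum of $T^{1/q}h_j^{(s-1)/2}$ over $j$ is bounded for large $q$. Thus
\[
\sum_{3m<t\le T_i}\phi^\circ_{it}=\ssum(V_{it}-g_i)\psi_\tau(u_{it})-n_i\Gamma_id+\Rm(\omega,T/m).
\]
Part (vi) now applies with $\kappa=1$. Replacing $T_i^+$ by $T_i$ changes the leading term of \eqref{expansion} by $O_p(1/T)$ and does not affect the limiting matrices.

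For the lower bound, let $V$ be Bernoulli$(1/2)$ and $\beta=\epsilon\min\{T^{-1},N^{-1/2}\}$. Under $\mathsf H_k$, let
\[
P(Y\le y|V)=\tau+y-k\beta V\chi(y),\qquad y\in[-\tau,1-\tau],
\]
so that the slope is $k\beta$. Let $p^k$ be the density of $(V,Y)$. We use the familiar device of thinning two laws to their common part. From date 2 onward, a subject who draws $z$ reports it and stays with probability $\min\{p^0(z),p^1(z)\}/p^k(z)$, and otherwise leaves without reporting it. This rule satisfies \eqref{HW}, and $P(T_i<T)\le C\beta T\le\epsilon_0$ for small $\epsilon$. The records from date 2 onward have the same law under both hypotheses and are independent of the first wave. The first wave has divergence at most $CN\beta^2\le C\epsilon^2$. The testing argument that ends the proof of Theorem \ref{T2} gives the bound. Finally, $\sqrt{NT}\beta=\epsilon\min\{\sqrt{N/T},\sqrt T\}$ is unbounded unless $N=O(T)$.
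\end{proof}

\end{document}
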